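\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\indicator}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\renewcommand\P{\operatorname{\mathbf{P}}}
\newcommand\E{\operatorname{\mathbf{E}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\oX}{\overline{X}}
\newcommand{\uX}{\underline{X}}

\begin{document}
\title{Two-sided optimal stopping for L\'evy processes through reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discounted optimal stopping of a L\'evy process with non-monotone paths and reward $g_1\vee g_2$ is studied. Each $g_i$ alone is assumed to have a one-sided solution given by a continuous monotone averaging function, of the infimum for $g_1$ and of the supremum for $g_2$, and to satisfy a differentiability and growth condition. It is proved that, unless stopping at once is always optimal, the continuation region is a bounded interval, and the two averaging functions required by the verification theorem of Mordecki and Oli\'u Eguren exist. The value function is the expected discounted cost of reflecting the process in this interval, which gives necessary and sufficient equations for the thresholds.

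For the reward $|x|$ and any such process with finite mean, the width of the interval is the unique root of $\E(u-R)^+=2\E\TV^u$, where $R$ is the range and $\TV^u$ the truncated variation up to an exponential time. Monotone scalar equations are also obtained for the perpetual strangle, when the stock grows in mean more slowly than the discount rate, and for the boundaries of a non-trivial Bayes sequential test with a L\'evy log-likelihood ratio.
\end{abstract}

\section{Introduction}

One-sided optimal stopping problems can be solved without assumptions on the form of the jumps. For the reward $x^+$ the threshold is $\E M$ and the value is $\E(x+M-\E M)^+$, where $M$ is the supremum of the process up to an exponential time. This goes back to Darling, Liggett and Taylor \cite{DLT} for random walks. Calls and puts for L\'evy processes were treated in \cite{Mordecki}, and powers in \cite{NS,KS}. These solutions are instances of the method of \emph{averaging functions} \cite{Surya,MM}. Lin and Yao \cite{LinYao} proved that increasing, logconcave, right-continuous rewards always give one-sided solutions.

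Two-sided problems are less well understood. Representation and verification theorems involving both the supremum and the infimum were given in \cite{MS,CST}, and by Mordecki and Oli\'u Eguren \cite{MO} (see \cite{AMS} for games). In \cite{MO} the two averaging functions are part of the hypothesis. They are found there for the reward $|x|$ and a compound Poisson process with exponential jumps.

Our aim is to show that these functions exist in general, and to compute the solution. We prove that two rewards covered by the one-sided method, one on each side, combine into a two-sided problem covered by \cite{MO}. The precise assumptions are (A) and (B) below, and the process is only required to have non-monotone paths. The running supremum is the regulator that keeps a process below one barrier. In the two-sided problem its r\^ole is taken by the regulator that keeps the process between two barriers. For the reward $|x|$ and a process with finite mean this leads to
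\[
V(x)=\E\left[(x+M_u-b)^++(a-x-I_u)^++\TV^u\right].
\]
Here $M_u$, $I_u$ and $\TV^u$ are the supremum, infimum and variation of the path, suitably truncated at the width $u=b-a$, and the thresholds are $b=\E(M_u+\TV^u)$ and $a=\E(I_u-\TV^u)$.

The explicit two-sided solutions known to us concern special processes. Perpetual strangles were solved for particular jump-diffusions in \cite{Boyarchenko,ChangSheu}, and sequential tests for particular models in \cite{AAI,BM}. Egami and Koike treat general rewards for processes with one-sided jumps \cite{EK1}, and give iterative algorithms for classes of strong Feller processes \cite{EK2}.

Three of our tools are borrowed. An auxiliary problem for the process and its running maximum was used by Christensen \cite{Christensen}. The relation between level crossings of the regulator, interval crossings of the path and truncated variation is due to {\L}ochowski and Ghomrasni \cite{LG,Lochowski}. That the derivative of a reflection cost is a stopping functional is familiar in singular control \cite{KaratzasShreve,Noba,MO2}. Here it is the reflection cost itself that is the value of the stopping problem.

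Section \ref{section:main} contains the general theorem and its proof. Section \ref{section:angle} computes the angle of the value function at a threshold. Section \ref{section:applications} treats the reward $|x|$, the strangle and the sequential test.

\section{An existence result for two-sided stopping}\label{section:main}

Let $X$ be a L\'evy process on a stochastic basis satisfying the usual conditions, with $X_0=x$ under $\P_x$. We write $\P=\P_0$ and $\E=\E_0$. Throughout, neither $X$ nor $-X$ is a subordinator. Let $\oX_t$ and $\uX_t$ be the running supremum and infimum, let $e_r$ be an independent exponential time of parameter $r>0$, and put
\[
M=\oX_{e_r},\qquad I=\uX_{e_r}.
\]
Both variables are unbounded. By the Wiener-Hopf factorization \cite[Thm. VI.5]{Bertoin}, $X_{e_r}-M$ is independent of $M$ and has the law of $I$ under $\P$.

Given continuous functions $g_1,g_2\colon\R\to[0,\infty)$ and $g=g_1\vee g_2$, we consider the optimal stopping problem
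\begin{equation}\label{eq:osp}
V(x)=\sup_\tau\E_x e^{-r\tau}g(X_\tau).
\end{equation}
Discounted quantities are zero on $\{\tau=\infty\}$. Write $\tau_{a,b}=\inf\{t\geq0\colon X_t\notin(a,b)\}$. We make two assumptions.
\begin{itemize}
\item[(A)] There are half-lines $J_1=(-\infty,k_1]$, $J_2=[k_2,\infty)$ and continuous functions $q_1$, non-increasing, and $q_2$, non-decreasing, with $q_i=0$ outside $J_i$ and $q_i\not\equiv0$, such that
\[
v_1(x)=\E_xq_1(I),\qquad v_2(x)=\E_xq_2(M)
\]
satisfy $v_i\geq g_i$ on $\R$ and $v_i=g_i$ on $J_i$.
\item[(B)] $g_i$ is $C^1$ in the interior of $J_i$, the ratio $g_i'/g_i$ is bounded near the infinite end of $J_i$, and $\E g_1(I)+\E g_2(M)<\infty$.
\end{itemize}
Condition (A) is the hypothesis of the one-sided verification theorem \cite[Thm. 1]{MM}, with continuous averaging functions, imposed on each $g_i$ separately. No convexity or logconcavity is assumed.

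Call a pair $(a,b)$ \emph{admissible} if $a<k_1$, $b>k_2$ and $a<b$. For such a pair put
\[
u=b-a,\qquad
\dot g=\begin{cases}g_1'&\text{on }(-\infty,a],\\ g_2'&\text{on }[b,\infty),\end{cases}
\qquad\gamma=|\dot g|.
\]
Let $Z=X-Y$ be the process reflected in $[a,b]$, see \cite{KLRS}. Thus $Z_t\in[a,b]$, and $Y$ is the c\`adl\`ag process of finite variation with $Y_{0-}=0$ that increases only when $Z_t=b$ and decreases only when $Z_t=a$. With $Y^c$ the continuous part of $Y$, the \emph{reflection cost} is
\begin{equation}\label{eq:W}
W_{a,b}(x)=\E_x\Bigg[\int_0^\infty e^{-rt}\gamma(Z_t)\,|dY^c_t|
+\sum_{t\geq0}e^{-rt}\Big|\int_{Z_t}^{Z_t+\Delta Y_t}\gamma(z)\,dz\Big|\Bigg].
\end{equation}
In words, a push from $z>b$ back to $b$ costs $g_2(z)-g_2(b)$, and a push from $z<a$ back to $a$ costs $g_1(z)-g_1(a)$.

\begin{theorem}\label{theorem:main}
Assume {\rm(A)}, {\rm(B)} and $V\not\equiv g$. (The last condition is automatic if $k_1\leq k_2$.) Then:
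\begin{itemize}
\item[\rm(a)] The continuation region $\{V>g\}$ is a bounded interval $(a^*,b^*)$, and this pair is admissible.
\item[\rm(b)] For an admissible pair $(a,b)$, the time $\tau_{a,b}$ is optimal for every starting point if and only if
\begin{equation}\label{eq:thresholds}
W_{a,b}(a)=g_1(a),\qquad W_{a,b}(b)=g_2(b),
\end{equation}
and then $V=W_{a,b}$. The pair $(a^*,b^*)$ solves \eqref{eq:thresholds}. It is the only admissible solution if each $q_i$ is strictly monotone on $J_i$.
\item[\rm(c)] There are continuous functions $Q_1$, non-increasing and zero on $[a^*,\infty)$, and $Q_2$, non-decreasing and zero on $(-\infty,b^*]$, such that
\[
V(x)=\E_xQ_1(I)+\E_xQ_2(M)\quad\text{for all }x\in\R.
\]
\end{itemize}
\end{theorem}

We use two known results.
\begin{itemize}
\item[(F1)] (\cite[Ch. 3]{Shiryaev}.) Consider a standard Markov process and a continuous non-negative reward. If the discounted reward has an integrable supremum and tends to zero a.s., then the value is the least $r$-excessive majorant of the reward, and the first entry into the set where the two coincide is optimal.
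\item[(F2)] (The verification theorem of \cite{MO}.) Let $a<b$, and let $Q_1,Q_2$ be continuous, monotone and vanishing as in (c), with $a,b$ in place of $a^*,b^*$. If $\E_xQ_1(I)+\E_xQ_2(M)\geq g(x)$ for all $x$, with equality outside $(a,b)$, then this function is $V$ and $\tau_{a,b}$ is optimal.
\end{itemize}

We begin with some consequences of the assumptions. The letter $C$ denotes finite constants that may change from line to line. The functions $v_i$ are continuous, positive and monotone, with $v_1(+\infty)=v_2(-\infty)=0$. By (B), $\E_xv_1(I)+\E_xv_2(M)<\infty$ for every $x$. Since
\[
e^{-rt}v_2(\oX_t)\leq\int_t^\infty re^{-rs}v_2(\oX_s)\,ds,
\]
the left-hand side has an integrable supremum and tends to zero. The same holds for $e^{-rt}v_1(\uX_t)$. This gives the hypothesis of (F1) for all the problems in this section and, by dominated convergence, the continuity of their value functions.

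Let $\tau_y^+=\inf\{t\geq0\colon X_t>y\}$ and $\tau_y^-=\inf\{t\geq0\colon X_t<y\}$, and put
\[
H_y^\pm f(x)=\E_x e^{-r\tau_y^\pm}f(X_{\tau_y^\pm}),\qquad p_\varepsilon=\P(M\leq\varepsilon)>0\quad(\varepsilon>0).
\]
If $q\geq0$ is non-decreasing and $v(x)=\E_xq(M)$, the strong Markov property gives
\begin{equation}\label{eq:basic}
\E_xe^{-r\tau}v(X_\tau)=\E_x\Big[q\Big(\sup_{\tau\leq t\leq e_r}X_t\Big);\tau\leq e_r\Big]\leq\E_x[q(M);\tau\leq e_r],
\end{equation}
with equality if $X_\tau=\oX_\tau$ on $\{\tau<\infty\}$. In particular,
\begin{equation}\label{eq:passage}
v_2(x)-H_y^+v_2(x)=\E_x[q_2(M);M\leq y].
\end{equation}
It follows that, for $y>k_2$ and every point $x$ where $v_2$ is differentiable,
\begin{equation}\label{eq:derivative}
H_y^+g_2'(x)\leq v_2'(x).
\end{equation}
For $x>y$ this is an equality. For $d=y-x\geq0$, the function $z\mapsto v_2(z)-H^+_{z+d}v_2(z)=\E[q_2(z+M);M\leq d]$ is non-decreasing, and we differentiate it at $z=x$. Condition (B) allows differentiation under the expectation defining $H^+_{z+d}v_2(z)$.

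The proof of the theorem rests on three lemmas.

\begin{lemma}\label{lemma:shape}
There are real numbers $a^*<k_1$ and $b^*>k_2$ such that $\{V=v_1\}=(-\infty,a^*]$ and $\{V=v_2\}=[b^*,\infty)$. The set $\{V=g\}$ is the union of these half-lines.
\end{lemma}

\begin{proof}
By \eqref{eq:passage}, $v_2=H_{k_2}^+g_2\leq V$, and similarly $v_1\leq V$. So $V$ is also the value for the reward $v_1\vee v_2$, and the last assertion follows from the first. By symmetry we only study $\{V=v_2\}$.

For $x\leq m$ put $\bar v(x,m)=\E q_2(m\vee(x+M))$, so that $v_2(x)\leq\bar v(x,m)\leq v_2(m)$. Let $\bar V(x,m)$ be the value for the reward $v_1(x)\vee\bar v(x,m)$ and the process $\xi_t=(x+X_t,m\vee(x+\oX_t))$ under $\P$. As in \eqref{eq:basic},
\[
\E e^{-r\tau}\bar v(\xi_\tau)=\E[q_2(m\vee(x+M));\tau\leq e_r].
\]
Hence the continuous function $D=\bar V-\bar v\geq0$ is given by
\[
D(x,m)=\sup_\tau\E\Big[e^{-r\tau}\big(v_1(x+X_\tau)-\bar v(\xi_\tau)\big)^+-q_2(m\vee(x+M))\indicator_{\{e_r<\tau\}}\Big],
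\]
and it is non-increasing in each variable. Let $b^*=\inf\{x\colon D(x,x)=0\}\in[-\infty,\infty]$. For $x\geq b^*$ we have $v_2(x)\leq V(x)\leq\bar V(x,x)=v_2(x)$.

Let now $x<b^*$, and work under $\P_x$. Let $\tau$ be the optimal time given by (F1) for $\bar V(x,x)$, and $T=\inf\{t\colon X_t\geq b^*\}$. Then $\tau\leq T$. On $\{\tau=T<\infty\}$ we have $X_\tau=\oX_\tau$, so the reward collected is $(v_1\vee v_2)(X_\tau)$. On $\{\tau<T\}$, quasi-left-continuity gives $\oX_\tau<b^*$ a.s. There $D(X_\tau,\oX_\tau)\geq D(\oX_\tau,\oX_\tau)>0$, so the reward collected is $v_1(X_\tau)$. Therefore $V(x)\geq\bar V(x,x)>v_2(x)$. We have shown that $\{V=v_2\}=\{x\colon x\geq b^*\}$.

If this set were empty, the optimal rule would stop only where $V=v_1$. As $v_1$ is excessive, this would give $V\leq v_1$, which is false for large $x$. So $b^*<\infty$.

It remains to see that $V(x)>v_2(x)$ at $x=k_2$. Choose $c<x$ and $\eta>0$ with $v_1-v_2\geq\eta$ on $(-\infty,c]$. For $0<\varepsilon\leq1$, stop at $\tau_c^-\wedge\tau^+_{x+\varepsilon}$. The excessivity of $v_2$, then \eqref{eq:passage} and the Wiener-Hopf factorization, give
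\begin{align*}
V(x)&\geq H^+_{x+\varepsilon}v_2(x)+\eta\P_x(\tau_c^-<\tau^+_{x+\varepsilon}\wedge e_r)\\
&\geq v_2(x)-p_\varepsilon q_2(x+\varepsilon)+\eta\,p_\varepsilon\P(I<c-x-1).
\end{align*}
Since $q_2(k_2+\varepsilon)\to0$, this exceeds $v_2(x)$ for small $\varepsilon$.
\end{proof}

Fix now an admissible pair $(a,b)$ and write $W=W_{a,b}$. Put $\sigma=\tau_a^-\wedge\tau_b^+$ and $Hf(x)=\E_xe^{-r\sigma}f(X_\sigma)$. The \emph{upper sequence} of a path consists of its alternating passage times
\[
T_1=\tau_b^+,\quad T_2=\inf\{t\geq T_1\colon X_t<a\},\quad T_3=\inf\{t\geq T_2\colon X_t>b\},\ \dots
\]
The \emph{lower sequence} is defined in the same way, beginning with $\tau_a^-$. Let $n_2(x)$ and $n_1(x)$ be the values of $\E_x\sum_ke^{-rT_k}\gamma(X_{T_k})$ for the upper and the lower sequence. Then
\begin{equation}\label{eq:series}
n_2=H_b^+\gamma+H_b^+H_a^-\gamma+H_b^+H_a^-H_b^+\gamma+\dots=H_b^+(\gamma+n_1),
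\end{equation}
and likewise $n_1=H_a^-(\gamma+n_2)$. Let $T_k(s)$ be the upper sequence of $X-s$ if $s>0$, and its lower sequence if $s<0$. Finally, put
\[
W_1(x)=\int_x^\infty n_1(y)\,dy,\qquad W_2(x)=\int_{-\infty}^xn_2(y)\,dy.
\]

\begin{lemma}\label{lemma:crossings}
We have $n_i\leq Cv_i$, and
\begin{equation}\label{eq:crossings}
W(x)=\int_\R\E_x\sum_ke^{-rT_k(s)}\gamma(X_{T_k(s)}-s)\,ds=W_1(x)+W_2(x)<\infty.
\end{equation}
Moreover, $W$ is locally Lipschitz, and
\begin{equation}\label{eq:harmonic}
W=HW,\qquad W'=H\dot g\quad\text{a.e.}
\end{equation}
In particular, $W-g_1$ is constant on $(-\infty,a]$ and $W-g_2$ is constant on $[b,\infty)$.
\end{lemma}

\begin{proof}
By (B), $\gamma\leq Cv_2$ on $[b,\infty)$ and $\gamma\leq Cv_1$ on $(-\infty,a]$. By excessivity, $H_b^+\gamma\leq Cv_2(a)$ on $(-\infty,a]$ and $H_a^-\gamma\leq Cv_1(b)$ on $[b,\infty)$. Each further crossing of the interval multiplies these bounds by at most $\P(M>u)\vee\P(I<-u)<1$. So $n_2$ is bounded on $(-\infty,a]$ and $n_1$ is bounded on $[b,\infty)$. Then \eqref{eq:series} gives $n_2\leq CH_b^+v_2\leq Cv_2$, and similarly $n_1\leq Cv_1$.

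As $Z$ is c\`adl\`ag, there is a locally finite partition of time into intervals $[t_j,t_{j+1})$ on each of which $Z$ meets at most one barrier. On each of them $Y$ is monotone, its initial jump included. If $X_t>b+s$, then $Y_t>s$. Conversely, $Y$ increases only when $Y_t=X_t-b$, so it cannot rise above $s$ while $X\leq b+s$. The symmetric statements hold at the lower barrier. Thus the $T_k(s)$ are the successive times at which $Y$ crosses the level $s$. The change of variable $s=Y_t$ on each monotone piece turns \eqref{eq:W} into the integral in \eqref{eq:crossings}. Its integrand is $n_2(x-s)$ for $s>0$ and $n_1(x-s)$ for $s<0$.

To prove finiteness, let $\rho_0=0$ and $\rho_{j+1}=\inf\{t>\rho_j\colon|X_t-X_{\rho_j}|>u/3\}$. During $(\rho_j,\rho_{j+1})$ no level is crossed twice by $Y$, the levels crossed lie in an interval of length $2u$, and all pushes start in $[a-u,b+u]$. So the cost incurred is bounded by a constant. The push at $\rho_{j+1}$ costs at most $v_2(b+u+\Delta)+v_1(a-u+\Delta)$, where $\Delta=X_{\rho_{j+1}}-X_{\rho_j}$. Discounted to time $\rho_j$, this has conditional mean at most $v_2(b+u)+v_1(a-u)$. Since $\E e^{-r\rho_1}<1$, the sum over $j$ converges. The push at time zero has finite cost, so $W<\infty$. The bounds on $n_i$ show that $W$ is locally Lipschitz.

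For $s>0$, the function $n_2(\cdot-s)$ has the form $H^+_{b+s}f$, and $HH^+_{b+s}=H^+_{b+s}$. Hence $HW_2=W_2$, and similarly $HW_1=W_1$. Finally, one of the two sequences of $X$ begins with $\sigma$, and deleting this term leaves the other sequence. So $n_2-n_1=H\dot g$.
\end{proof}

The next lemma constructs the averaging functions. It holds for every admissible pair, optimal or not.

\begin{lemma}\label{lemma:averaging}
There is a continuous non-decreasing function $Q_2$, zero on $(-\infty,b]$, such that $W_2(x)=\E_xQ_2(M)$ for all $x$, and $Q_2(x)\geq q_2(x)-q_2(b)$ for $x\geq b$. The symmetric statement holds for $W_1$.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,u/2)$ with $b-\delta>k_2$, and let $0<\varepsilon<\delta$. Constants will not depend on $\varepsilon$. The operator $K_\varepsilon f(x)=H^+_{x+\varepsilon}f(x)$ is the convolution with a measure of mass $1-p_\varepsilon$. Put $A_\varepsilon f=(f-K_\varepsilon f)/p_\varepsilon$. By \eqref{eq:passage},
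\begin{equation}\label{eq:Av}
q_2(x)\leq A_\varepsilon v_2(x)\leq q_2(x+\varepsilon).
\end{equation}
We obtain $Q_2$ as a limit of the functions $Q^\varepsilon=A_\varepsilon W_2$.

\emph{Step 1: a bound for $n_1$.} Let $y\geq b$. The terms of the lower sequence that come after $\tau_y^+$ form the lower sequence of the process restarted at $\tau_y^+$. There are earlier terms only if $\tau_a^-<\tau_y^+$. As $\gamma+n_2\leq Cv_1$ on $(-\infty,a]$, we get, for all $x$,
\begin{equation}\label{eq:n1}
0\leq n_1(x)-H_y^+n_1(x)\leq C\E_x\big[v_1(X_{\tau_a^-});\tau_a^-<\tau_y^+\wedge e_r\big].
\end{equation}
Take $x>b-\varepsilon$ and $y=x+\varepsilon$, so that $x\geq a+\delta$. Add to the last event the requirement that $X\leq X_{\tau_a^-}+\delta$ on $[\tau_a^-,e_r]$. This multiplies the expectation by $p_\delta$. On the smaller event, $M\leq x+\varepsilon$ and
\[
X_{\tau_a^-}\geq X_{e_r}-\delta\geq a+(X_{e_r}-M).
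\]
By the Wiener-Hopf factorization, the expectation in \eqref{eq:n1} is therefore at most $p_\varepsilon\E v_1(a+I)/p_\delta$. Thus $A_\varepsilon n_1\leq C$ on $(b-\varepsilon,\infty)$.

\emph{Step 2: monotonicity and equicontinuity.} By \eqref{eq:series}, $A_\varepsilon n_2=0$ on $(-\infty,b-\varepsilon]$. For $x>b-\varepsilon$ and $y=x+\varepsilon$,
\[
p_\varepsilon A_\varepsilon n_2(x)=(H_b^+-H_y^+)g_2'(x)+(H_b^+-H_y^+)n_1(x).
\]
By \eqref{eq:derivative}, \eqref{eq:n1} and $H_b^+H_y^+=H_y^+$, both $f=g_2'$ and $f=n_1$ satisfy $f(x)\geq H_b^+f(x)\geq H_y^+f(x)$. The first inequality is an equality if $x>b$. Hence
\[
0\leq A_\varepsilon n_2\leq A_\varepsilon g_2'+C\ \text{ on }(b-\varepsilon,\infty),\qquad
A_\varepsilon n_2\geq A_\varepsilon g_2'\ \text{ on }(b,\infty).
\]
By Fubini's theorem, $Q^\varepsilon(x)=\int_{-\infty}^xA_\varepsilon n_2(z)\,dz$. So $Q^\varepsilon$ is non-decreasing and vanishes on $(-\infty,b-\varepsilon]$. By \eqref{eq:Av},
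\begin{align*}
Q^\varepsilon(x')-Q^\varepsilon(x)&\leq q_2(x'+\varepsilon)-q_2(x)+C(x'-x)&&(x<x'),\\
Q^\varepsilon(x')-Q^\varepsilon(x)&\geq q_2(x')-q_2(x+\varepsilon)&&(b\leq x<x').
\end{align*}
By Helly's theorem, $Q^\varepsilon$ converges pointwise to a non-decreasing function $Q_2$ along some sequence $\varepsilon\downarrow0$. The first inequality shows that $Q_2$ is continuous, hence zero on $(-\infty,b]$. The second gives the stated lower bound.

\emph{Step 3: the representation.} Let $S_0=0$ and $S_{j+1}=\inf\{t\geq S_j\colon X_t>X_{S_j}+\varepsilon\}$. Put $M^\varepsilon=X_{S_j}$ on $\{S_j\leq e_r<S_{j+1}\}$, so that $M-\varepsilon\leq M^\varepsilon\leq M$. Lemma \ref{lemma:crossings} gives $W_2\leq v_2+C$. By \eqref{eq:basic},
\[
K_\varepsilon^jW_2(x)\leq\E_x[q_2(M)+C;S_j\leq e_r]\to0\quad(j\to\infty).
\]
Summing a telescoping series,
\[
W_2(x)=\sum_{j\geq0}p_\varepsilon K_\varepsilon^jQ^\varepsilon(x)=\E_xQ^\varepsilon(M^\varepsilon).
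\]
Consequently $W_2(x)\leq\E_xQ^\varepsilon(M)\leq W_2(x+\varepsilon)$.

On $[b,\infty)$ we have $W_2=v_2-W_1+\text{const}$. Also $A_\varepsilon W_1\geq0$, because $W_1$ is non-negative and non-increasing. So $Q^\varepsilon(z)\leq q_2((z\vee b)+\delta)+C$ for all $z$, and dominated convergence gives $W_2(x)=\E_xQ_2(M)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:main}]
By Lemma \ref{lemma:shape}, $V\not\equiv g$ if and only if $a^*<b^*$, and this holds if $k_1\leq k_2$. This proves (a). By (F1), $\tau_{a^*,b^*}$ is optimal.

\emph{Necessity in} (b). Let $\tau_{a,b}$ be optimal. Then $a\leq a^*$ and $b\geq b^*$. Cutting off $g_1$ and $g_2$ inside $(a,b)$, we find a $C^1$ function $\tilde g$ with $0\leq\tilde g\leq g$, equal to $g_1$ on $(-\infty,a]$ and to $g_2$ on $[b,\infty)$. It satisfies $|\tilde g'|\leq C(v_1+v_2)$, and
\[
V(x)=\sup_\tau\E e^{-r\tau}\tilde g(x+X_\tau).
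\]
The functions of $x$ under the supremum are $C^1$, with derivatives locally bounded uniformly in $\tau$. So $V$ is locally Lipschitz. At each $x$ it is touched from below by the function that corresponds to the exit time of $x+X$ from $(a,b)$. Hence
\[
V'(x)=\E_xe^{-r\tau_{a,b}}\dot g(X_{\tau_{a,b}})
\]
wherever $V$ is differentiable.

For a fixed path, strict and non-strict passage times agree at all but countably many levels. So $\P_x(\tau_{a,b}=\sigma)=1$ for a.e. $x$, and therefore $V=HV$ and $V'=H\dot g$ a.e. By \eqref{eq:harmonic}, $V-W$ is a constant $c$ with $c=c\,H1$ a.e. As $H1<1$ on $(a,b)$, we get $V=W$, and \eqref{eq:thresholds} follows. Applied to $(a^*,b^*)$, this and Lemma \ref{lemma:averaging} also prove (c).

\emph{Sufficiency in} (b). Assume \eqref{eq:thresholds}. By Lemma \ref{lemma:crossings}, $W=g_1$ on $(-\infty,a]$ and $W=g_2$ on $[b,\infty)$. Since $g_1'\leq0\leq g_2'$ on these half-lines, \eqref{eq:derivative} gives
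\[
W'=H\dot g\leq H_b^+g_2'\leq v_2'\quad\text{a.e.}
\]
As $v_2$ is non-decreasing, $W(b)-W(x)\leq v_2(b)-v_2(x)$ for $x<b$. Thus $W\geq v_2$, and symmetrically $W\geq v_1$. So $W\geq g$, with equality outside $(a,b)$. By Lemma \ref{lemma:averaging}, (F2) applies.

\emph{Uniqueness.} Let $q_2$ be strictly increasing on $J_2$. Then the function $Q_2$ constructed for (c) is positive on $(b^*,\infty)$. Suppose that $\tau=\tau_{a,b}$ is optimal with $b>b^*$, and take $x\in(b^*,b)$. By \eqref{eq:basic} and its counterpart for the infimum,
\[
V(x)-\E_xe^{-r\tau}V(X_\tau)\geq\E_x[Q_2(M);e_r<\tau]>0,
\]
a contradiction. So $b=b^*$, and in the same way $a=a^*$.
\end{proof}

\begin{remark}
Only one-sided passage problems enter the solution. The kernels $H^\pm$ are determined by the laws of $M$ and $I$ through the identity
\[
\E e^{-r\tau_y^+-\lambda X_{\tau_y^+}}=\frac{\E[e^{-\lambda M};M>y]}{\E e^{-\lambda M}}\qquad(\lambda,y\geq0)
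\]
of \cite{AK} and its dual, and the series \eqref{eq:series} converges geometrically.
\end{remark}

\begin{remark}
Let $n$ be a positive integer and $\E|X_1|^n<\infty$. The Appell polynomials of \cite{NS,KS}, restricted to the half-lines beyond the one-sided thresholds, provide strictly monotone functions $q_i$ for $g(x)=|x|^n$. So \eqref{eq:thresholds} determines the solution of the two-sided Novikov-Shiryaev problem.
\end{remark}

\section{On the angle at the thresholds}\label{section:angle}

Equations \eqref{eq:thresholds} have the same form whether or not smooth pasting holds. The next result decides when it does. The criterion is the one that Alili and Kyprianou \cite{AK} found for the American put. We state it for the upper threshold.

\begin{theorem}\label{theorem:angle}
Under the hypotheses of Theorem \ref{theorem:main}, let $(a,b)=(a^*,b^*)$ and $\zeta=\inf\{t\geq0\colon X_t\notin(a,b]\}$. Then the one-sided derivatives of $V$ at $b$ exist, and
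\[
V'(b+)-V'(b-)=g_2'(b)-\E_be^{-r\zeta}\dot g(X_\zeta).
\]
This angle is zero if $\P(M=0)=0$. It is positive if $\P(M=0)>0$ and $g_1'<0$ on $(-\infty,a]$.
\end{theorem}

\begin{proof}
Work under $\P$ and let $h\downarrow0$. By right-continuity, $\tau_h^+$ decreases to $\tau_0^+$. By quasi-left-continuity, $\tau^-_{h-u}$ increases to the first entry into $(-\infty,-u]$. In both cases the positions converge when the limit time is finite, and the two limit times cannot be equal and finite. Dominated convergence gives $H\dot g(b-h)\to\E_be^{-r\zeta}\dot g(X_\zeta)$. Since $V'=H\dot g$ a.e., the formula follows.

If $\P(M=0)=0$, then $\zeta=0$ a.s. under $\P_b$, and the angle is zero. In general, by \eqref{eq:derivative}, the upper exit contributes at most $g_2'(b)$ to the expectation. The lower exit has probability at least $\P(M=0)\P(I<-u)$, by the Wiener-Hopf factorization. Under the last hypothesis its contribution is therefore strictly negative.
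\end{proof}

\section{Applications}\label{section:applications}

In the three problems below, the thresholds are explicit functions of the width $u$, and $u$ is the root of one monotone equation.

\subsection{The reward $|x|$}

Let $R=M-I$. For $u>0$ define
\begin{equation}\label{eq:Mu}
M_u=\sup_{0\leq t\leq e_r}\min(X_t,\uX_t+u),\qquad I_u=\inf_{0\leq t\leq e_r}\max(X_t,\oX_t-u),
\end{equation}
and the truncated variation
\[
\TV^u=\sup_{n}\ \sup_{0\leq t_0<\dots<t_n\leq e_r}\ \sum_{j=1}^n\big(|X_{t_j}-X_{t_{j-1}}|-u\big)^+.
\]

\begin{theorem}\label{theorem:abs}
Let $X$ be a L\'evy process with non-monotone paths and $\E|X_1|<\infty$, and let $g(x)=|x|$. The equation
\begin{equation}\label{eq:u}
\E(u-R)^+=2\E\TV^u
\end{equation}
has exactly one positive root $u$. The continuation region is $(a,b)$, where
\begin{equation}\label{eq:ab}
a=\E(I_u-\TV^u),\qquad b=\E(M_u+\TV^u)=a+u,
\end{equation}
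the time $\tau_{a,b}$ is optimal, and
\begin{equation}\label{eq:Vabs}
V(x)=\E\left[(x+M_u-b)^++(a-x-I_u)^++\TV^u\right]\quad\text{for all }x\in\R.
\end{equation}
\end{theorem}

\begin{proof}
The variables $M$ and $I$ are integrable. Conditions (A) and (B) hold for $g_1=x^-$ and $g_2=x^+$, with $q_1(x)=(\E I-x)^+$ and $q_2(x)=(x-\E M)^+$. Let $(a,b)$ be the continuation region and $u=b-a$. By Theorem \ref{theorem:main}, $V$ is given by \eqref{eq:crossings} with $\gamma=1$.

Under $\P$, let $c(y)$ be the number of crossings of $[y-u,y]$, in either direction, during $[0,e_r]$. By \cite[Thm. 1]{Lochowski}, $\int_\R c(y)\,dy=\TV^u$ for every c\`adl\`ag path. Apart from boundary cases, which are negligible for $dy\,d\P$, exactly one of the following occurs by time $e_r$:
\begin{itemize}
\item the path first leaves $[y-u,y]$ upwards, which means $y<M_u$;
\item it first leaves downwards, which means $y>I_u+u$;
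\item it does not leave, which means $M\leq y\leq I+u$.
\end{itemize}
Integrating over $0<y<u$ gives
\begin{equation}\label{eq:partition}
M_u-I_u+(u-R)^+=u.
\end{equation}

Up to time $e_r$, the upper sequence for $[y-u,y]$ has $c(y)+\indicator_{\{y<M_u\}}$ terms, and the lower one has $c(y)+\indicator_{\{y>I_u+u\}}$ terms. Substitute $y=b-x+s$ in \eqref{eq:crossings}. The first count is integrated over $y>b-x$ and the second over $y<b-x$, which gives \eqref{eq:Vabs}.

Since $0\leq M_u\leq u$ and $-u\leq I_u\leq0$, the conditions $V(a)=-a$ and $V(b)=b$ become \eqref{eq:ab}. Subtracting and using \eqref{eq:partition} gives \eqref{eq:u}. The right-hand side of \eqref{eq:u} is non-increasing in $u$. The left-hand side is strictly increasing, because $\P(R<u)>0$ for all $u>0$. So the root is unique.
\end{proof}

\subsection{The perpetual strangle}

Let $Y^{(1)}$ and $Y^{(2)}$ be the regulators that keep $X$, started at zero, in $[0,u]$ and in $[-u,0]$ respectively. Put
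\[
\omega_i(u)=\E\int_0^\infty e^{X_t-rt}\,\big|d\,e^{-Y^{(i)}_t}\big|,\qquad i=1,2.
\]
Think of $e^{X_t}$ as a stock price and of $e^{-Y_t}$ as a number of shares. Then $\omega_i(u)$ is the expected discounted turnover needed to keep the value of the holding in a band.

\begin{theorem}\label{theorem:strangle}
Let $X$ be a L\'evy process with non-monotone paths and $\E e^{X_1}<e^r$. Let $g(x)=(K_1-e^x)^++(e^x-K_2)^+$, where $0<K_1\leq K_2$. The equation
\begin{equation}\label{eq:strangle}
K_1e^u\big(1-\omega_2(u)\big)=K_2\big(1+\omega_1(u)\big)
\end{equation}
has exactly one positive root $u$. The continuation region is $(a,b)$, where
\[
e^a=\frac{K_1}{1+\omega_1(u)},\qquad e^b=\frac{K_2}{1-\omega_2(u)},
\]
and $V=W_{a,b}$.
\end{theorem}

\begin{proof}
We have $\E e^M<\infty$, see \cite{Mordecki}. Conditions (A) and (B) hold for the put and the call, with $q_1(x)=(K_1-e^x/\E e^I)^+$ and $q_2(x)=(e^x/\E e^M-K_2)^+$, and $k_1<k_2$. Here $\gamma(x)=e^x$, so \eqref{eq:W} gives $W_{a,b}(a)=e^a\omega_1(u)$ and $W_{a,b}(b)=e^b\omega_2(u)$. For the continuation region, \eqref{eq:thresholds} gives the stated thresholds, and their quotient gives \eqref{eq:strangle}.

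As in \eqref{eq:crossings},
\[
\omega_i(u)=\int_\R e^{-s}\sum_k\E e^{X_{T_k(s)}-rT_k(s)}\,ds,
\]
where the times correspond to $[0,u]$ or to $[-u,0]$. By induction on $k$, each $T_k(s)$ is non-decreasing in $u$. As $e^{X_t-rt}$ is a positive supermartingale, $\omega_i$ is non-increasing. At a root of \eqref{eq:strangle} we have $\omega_2<1$. Beyond that root the left-hand side strictly increases and the right-hand side does not increase, so there is only one root.
\end{proof}

\subsection{The Bayes sequential test}

The method also applies to this undiscounted problem with running costs. Let $\P^0$ and $\P^1$ be locally equivalent laws for the observations. Assume that the log-likelihood ratio $X_t=\log(d\P^1/d\P^0)|_{\mathcal F_t}$ is a non-zero L\'evy process under $\P^0$, and hence under $\P^1$. Under hypothesis $i$, sampling costs $c_i>0$ per unit of time and a wrong decision costs $w_i>0$. With prior odds $e^x$ in favour of hypothesis 1, the Bayes risk multiplied by $1+e^x$ is
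\[
U(x)=\inf_\tau\E^0\Big[\int_0^\tau(c_0+c_1e^{x+X_t})\,dt+\min(w_0,w_1e^{x+X_\tau})\Big].
\]
The form of the solution is classical, see \cite{IS}. Either it is optimal to decide at once for every prior, or the continuation region is a bounded interval $(a,b)$, the exit time from it is optimal, $U=w_1e^x$ on $(-\infty,a]$, and $U=w_0$ on $[b,\infty)$. We call the second case non-trivial.

In discrete time, equations for $a,b$ in terms of error probabilities and mean sample sizes go back to \cite{ABG}. Lorden \cite{Lorden} gave approximate boundaries for small costs, in terms of a constant from renewal theory. The next formulas resemble his, but are exact.

Let $D_t(y)$ be the number of downcrossings of $[y-u,y]$ by $X$ during $[0,t]$, and $\ell_t=\E^0\int_\R e^yD_t(y)\,dy$. Since $\E^0e^{X_t}=1$, the function $t\mapsto\ell_t$ is superadditive. Taking $e_r=\infty$ in \eqref{eq:Mu}, we can therefore define
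\[
L(u)=\lim_{t\to\infty}\frac{\ell_t}t,\qquad m_0(u)=\E^0e^{M_u},\qquad m_1(u)=\E^1e^{-I_u}.
\]
These functions do not depend on the costs. From the definitions, $L$ is non-increasing, and $m_0,m_1$ are non-decreasing.

\begin{theorem}\label{theorem:test}
In the non-trivial case, the width $u=b-a$ is the unique positive root of
\begin{equation}\label{eq:test}
\big(w_1L(u)-c_1m_0(u)\big)^+\big(w_0L(u)-c_0m_1(u)\big)^+=c_0c_1e^u,
\end{equation}
and
\[
e^a=\frac{c_0}{w_1L(u)-c_1m_0(u)},\qquad e^b=\frac{w_0L(u)-c_0m_1(u)}{c_1}.
\]
\end{theorem}

\begin{proof}
Let $\P_x$ be the law of $x+X$ under $\P^0$, and $f(x)=c_0+c_1e^x$. Put $\dot g(x)=-w_1e^x$ for $x\leq a$ and $\dot g(x)=0$ for $x\geq b$. The function $U$ is bounded and concave in $e^x$, so it is locally Lipschitz. We keep the optimal test fixed and vary $x$, as in the proof of Theorem \ref{theorem:main}. This gives, for a.e. $x$,
\[
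U(x)=\E_x\Big[\int_0^\sigma f(X_t)\,dt+U(X_\sigma)\Big],\quad
U'(x)=\E_x\Big[\int_0^\sigma f'(X_t)\,dt-\dot g(X_\sigma)\Big],
\]
where $\E_x\sigma$ is bounded in $x$.

Fix $r>0$, and put $f_r=f+rU$ and $Gh(x)=\E_x\int_0^\sigma e^{-rt}h(X_t)\,dt$. The operator $G$ preserves equality almost everywhere. By the Markov property and Fubini's theorem, the two identities become
\[
U=Gf_r+HU,\qquad U'=Gf_r'-H\dot g\qquad\text{a.e.}
\]
Let $\Phi(x)=\E_x\int_0^\infty e^{-rt}f_r(Z_t)\,dt$. The strong Markov property gives $\Phi=Gf_r+H\Phi$. For fixed increments, $Z_t$ is a continuous non-decreasing function of the starting point. It equals $X_t$ if $t<\sigma$. After an upper (lower) exit it equals the process started at $b$ (at $a$). So its derivative in the starting point is $\indicator_{\{t<\sigma\}}$ a.e. Hence $\Phi$ is Lipschitz and $\Phi'=Gf_r'$ a.e.

Let $W$ be the reflection cost \eqref{eq:W} with $\gamma=|\dot g|$. Both $\gamma$ and the cost of a single push are bounded, so the proof of \eqref{eq:crossings} and \eqref{eq:harmonic} applies with constants in place of the $v_i$. The function $F=U-\Phi+W$ then satisfies $F'=0$ and $F=HF$ a.e., so $F=0$. In particular,
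\begin{equation}\label{eq:abel}
rU(a)=r\Phi(a)-rW(a).
\end{equation}

We let $r\downarrow0$. The process started at zero and reflected in $[0,u]$ equals
\[
\sup_{s\leq t}\min\Big(X_t-X_s,\ u+\inf_{s\leq s'\leq t}(X_t-X_{s'})\Big)
\]
at time $t$, see \cite{KLRS,AM}. By time reversal, this has the law of $\sup_{s\leq t}\min(X_s,\uX_s+u)$. Therefore $r\Phi(a)\to c_0+c_1e^am_0(u)$.

For a stopping time $T$ we have $\E^0e^{X_T-rT}=\P^1(T\leq e_r)$. So \eqref{eq:crossings} gives
\[
W(a)=w_1e^a\,\E^1\int_\R e^{-s}N(s)\,ds,
\]
where $N(s)$ counts the downward passages up to $e_r$ among the times $T_k(s)$ for $[0,u]$. This count equals $D_{e_r}(s+u)$ for $s\notin[-u,0]$, and differs from it by at most one otherwise. Time reversal turns downcrossings of $[s,s+u]$ into downcrossings of $[X_t-s-u,X_t-s]$. Thus
\begin{equation}\label{eq:reversal}
\E^1\int_\R e^{-s}D_t(s+u)\,ds=\E^0\int_\R e^{X_t-s}D_t(s+u)\,ds=\ell_t.
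\end{equation}
It follows that $rW(a)\to w_1e^aL(u)$, and \eqref{eq:abel} gives the formula for $e^a$.

Now exchange the hypotheses. This replaces $X$ by $-X$, the interval $(a,b)$ by $(-b,-a)$, and $m_0$ by $m_1$. It replaces $\ell_t$ by the left-hand side of \eqref{eq:reversal}, with upcrossings in place of downcrossings. The two counts differ by at most one, and they agree if $s+u<\min(0,X_t)$. So $\ell_t$ changes by at most $e^u\E^1\max(1,e^{-X_t})\leq2e^u$, and $L$ is unchanged. This gives the formula for $e^b$, and then \eqref{eq:test}. The left-hand side of \eqref{eq:test} is non-increasing in $u$ and the right-hand side is strictly increasing, so the root is unique.
\end{proof}

\begin{remark}
Independent identically distributed observations with equivalent laws are included. Let them arrive at the jump times of an independent Poisson process of rate one. Then $X$ is compound Poisson, and the Bayes risk and the continuation region are those of the discrete problem.
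\end{remark}

\subsection{Examples}

We check the formulas against three known solutions.

For standard Brownian motion and $r=1/2$ we have $\E M_u=\tanh(u/2)$ and, by \cite[Sec. 3]{Lochowski}, $\E\TV^u=2/\sinh u$. Theorem \ref{theorem:abs} gives $a=-b$ and $b\tanh b=1$, which is the smooth pasting solution.

Consider next the compound Poisson process of \cite{MO}, with negative and positive exponential jumps of parameters $\alpha_1$ and $\alpha_2$. Let $-r_1<0<r_2$ be the roots of $\log\E e^{zX_1}=r$, and $E_i=1/r_i-1/\alpha_i$. The overshoots are exponential. After an upward or a downward passage, the next passage therefore occurs before $e_r$ with respective probability
\[
\pi_1=\frac{\alpha_2r_1E_1}{\alpha_2+r_1}e^{-r_1u},\qquad \pi_2=\frac{\alpha_1r_2E_2}{\alpha_1+r_2}e^{-r_2u}.
\]
For $g(x)=|x|$ the series \eqref{eq:series} is geometric, and \eqref{eq:thresholds} reads
\[
b=\frac{E_2(1+\pi_1)+E_1e^{-r_1u}(1+\pi_2)}{1-\pi_1\pi_2},\quad
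-a=\frac{E_1(1+\pi_2)+E_2e^{-r_2u}(1+\pi_1)}{1-\pi_1\pi_2}.
\]
The sum of these two equations is the equation for $u$ found in \cite{MO}. When all parameters equal one, it gives $b=-a\approx1.04$.

Finally, in the test of drift $0$ against drift $1$ for a standard Brownian motion,
\[
L(u)=\frac1{2(1-e^{-u})},\qquad m_0(u)=m_1(u)=\frac u{1-e^{-u}}.
\]
For $c_0=c_1=c$ and $w_0=w_1=w$, equation \eqref{eq:test} becomes $2\sinh(u/2)+u=w/(2c)$, in agreement with \cite[Ch. 4]{Shiryaev}.

\end{document}
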